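# Thresholds chosen by goodness of fit: limit law and coverage of extreme quantiles, from Weibull to Pareto tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In the peaks-over-threshold method, it is customary to keep the lowest threshold at which a generalized Pareto fit passes a test. We give the asymptotic theory of this rule for the Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling statistics. The data are independent, with a smooth tail in the Gumbel or Fréchet domain of attraction that satisfies a regular variation condition.

Consider smooth Weibull and log-Weibull tails, with parameters $\tau<1$ and $(\tau,\theta)\neq(0,1)$ in the model of Gardes, Girard and Guillou. For these tails the rule keeps a number of exceedances of order $(\log n)^{4-2\tau}$, and the limit law of this number is universal up to scale. With probability tending to one, the resulting confidence intervals miss every quantile of order $p\le1/n$. We find the order of the number of exceedances beyond which every accepted fit fails in this way, whatever the estimator. It is smaller than the number that any test needs to detect the misfit.

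Finally, a data-driven reduction of the number of exceedances gives a confidence band for extreme quantiles with asymptotically exact level. The same procedure covers these tails and smooth Pareto-type tails with a negative second-order parameter.

**AMS Subject Classifications:** 62G32, 62G15, 62G20, 62G30.

**Keywords:** Weibull tail-distributions, threshold selection, goodness of fit, extreme quantile, penultimate approximation.

## 1 Motivations

Let $X_1,\dots,X_n$ be independent with continuous distribution function $F$ and order statistics $X_{1,n}\le\dots\le X_{n,n}$. The aim is to estimate $x_p=\bar F^{\leftarrow}(p)$, where $\bar F=1-F$ and $p\le 1/n$. Put $V(t)=\bar F^{\leftarrow}(e^{-t})$. Gardes, Girard and Guillou [18] introduced the model

$$\log V(t)=\theta K_\tau(t)+\log\ell(\exp K_\tau(t)),\qquad K_\tau(t)=\int_1^tu^{\tau-1}du,\tag{1}$$

with $\theta>0$ and $\ell$ slowly varying. It links Weibull tails ($\tau=0$), log-Weibull tails ($0<\tau<1$) and Pareto-type tails ($\tau=1$). They showed that the same extrapolation from the $k$ largest observations works throughout, when $\tau$ is known and $k$ is a suitable deterministic sequence. The parameter $\tau$ was later estimated in [16], still with deterministic sequences. What one would like is inference on $x_p$ for which neither the type of the tail nor $k$ has to be supplied.

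Practitioners have a standard answer. They fit a generalized Pareto distribution (GPD) to the excesses over a threshold [10], which requires no knowledge of $\tau$, and they take the threshold as low as the fit allows. Choulakian and Stephens [7] formalized this by raising the threshold until a test accepts. Variants are proposed in [3, 22, 25], and the subject is reviewed in [4].

To our knowledge, no limit theorem is available for this rule when the GPD is only an approximation. The theory of the likelihood fit [12, 23] and of the tests [13] concerns deterministic thresholds. The joint law of the estimators at several thresholds is derived in [25] under the limiting model. The adaptive choices in [15, 20] are designed for heavy tails, and the one in [17] needs a negative second-order parameter, which excludes the Gaussian and log-normal laws. The closest results concern the minimum distance rule of [8] for the Hill estimator. It is consistent for Pareto-type tails [5]. Its limit law for exact Pareto samples is obtained in [14], provided that a certain minimizer is unique.

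This paper shows that the standard answer fails for light tails, locates the failure and repairs it. For a smooth version of (1) with $\tau<1$ and $(\tau,\theta)\ne(0,1)$, two scales appear:

$$m_n\asymp(\log n)^{4-2\tau}\qquad\text{and}\qquad m_n/\Lambda_n^2,\quad\text{where }\Lambda_n=\min\{\log(m_n/(np)),\log n\}.$$

The first is the number of exceedances at which the misfit becomes visible, and the rule stops there (Theorem 1). The second is the number at which confidence intervals for $x_p$ stop being valid (Theorems 2 and 3). Between the two, the excesses cannot be distinguished from a GPD sample, and yet the coverage tends to zero. The gap is absent for Pareto-type tails with a negative second-order parameter. Since its size can be read from the data, a single rule gives asymptotically exact confidence bands in both situations (Corollary 3).

Several ingredients come from earlier work. The local shape parameter and the accuracy of the associated penultimate approximation are studied in [9, 19, 23, 26]. Deterministic extrapolation errors for light tails are analysed in [1, 24], and the weak dependence of the bias on $k$ is noted in [2, 18]. A strong approximation indexed by the threshold is used in [14]. The repair is a form of undersmoothing, a classical device in nonparametric statistics.

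The assumptions and the procedure are described in Section 2, the results in Section 3 and their limits in Section 4. Section 5 and the Appendix contain the proofs.

## 2 Model and estimators

### 2.1 Definition and first properties

Let $h_a(y)=\int_0^ye^{av}dv$. The GPD with scale $\sigma$ and shape $\zeta$ is the law of $\sigma h_\zeta(E)$, where $E$ is standard exponential. The local shape of $F$ and its derivative are

$$\xi=V''/V',\qquad A=\xi'.$$

The function $A$ vanishes for a GPD. Our basic assumption is the following.

**(B$(\gamma,\rho)$)** Near infinity, $V$ is of class $C^3$, $V'>0$, and $A$ has a constant sign $\kappa\in\{-1,1\}$. The function $|A|$ is asymptotically equivalent to a non-increasing function. As $t\to\infty$, $\xi(t)\to\gamma\ge0$ and $A(t+y)/A(t)\to e^{\rho y}$ for all $y$, where $\rho\le0$.

The last convergence is locally uniform [6], and $A(t)\to0$. Sharp rates will be obtained under a more precise condition.

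**(C$(\nu)$)** Condition (B$(\gamma,0)$) holds, $A(t)\sim a t^{-\nu}$ with $a\neq0$ and $\nu>1$, and $\liminf_{t\to\infty}t\xi(t)>-\infty$.

For large $n$, let $t_n$ be the largest solution of $e^t=nA^2(t)$, and put

$$m_n=ne^{-t_n}=1/A^2(t_n).\tag{2}$$

Then $m_n\to\infty$ and $m_n/n\to0$. Under (C$(\nu)$), $t_n\sim\log n$ and $m_n\sim a^{-2}(\log n)^{2\nu}$. If $\rho<0$, then $\log|A(t)|\sim\rho t$ and $m_n=n^{-2\rho/(1-2\rho)+o(1)}$.

**Proposition 1** *Let $\tau\in[0,1)$, $\theta>0$ and $(\tau,\theta)\ne(0,1)$. Suppose that (1) holds smoothly, in the sense that $\log V$ is ultimately $C^3$ and $(\log V)^{(j)}\sim\theta K_\tau^{(j)}$ for $j=1,2,3$. Put $\vartheta=\theta$ if $\tau>0$ and $\vartheta=\theta-1$ if $\tau=0$. Then (C$(2-\tau)$) holds with $\gamma=0$, and*

$$\xi(t)\sim\vartheta t^{\tau-1},\qquad A(t)\sim-(1-\tau)\vartheta t^{\tau-2}.$$

The next statement is a total variation form of the penultimate approximation. Let $F_t$ be the law of the excess over $V(t)$, and let $Q_t$ be the GPD with parameters $(V'(t),\xi(t))$.

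**Proposition 2** *Under (B$(\gamma,\rho)$), there is a constant $C$ such that, for all large $t$ and all $k\ge1$, the total variation distance between $F_t^{\otimes k}$ and $Q_t^{\otimes k}$ is at most $C\sqrt k\,|A(t)|$.*

Thus, if $k\to\infty$ and $k=o(m_n)$, no test can distinguish the $k$ excesses over $X_{n-k,n}$ from a GPD sample.

### 2.2 Examples

With $r=\bar F/F'$, one has $\xi=r'(V)$ and $A=(rr'')(V)$. The following laws satisfy (C$(\nu)$), and Proposition 1 applies to the first three.

| Distribution | $(\tau,\theta)$ | $A(t)\sim$ | $m_n\sim$ |
|---|---|---|---|
| Gaussian | $(0,1/2)$ | $1/(2t^2)$ | $4(\log n)^4$ |
| Weibull, shape $1/\theta\ne1$ | $(0,\theta)$ | $(1-\theta)/t^2$ | $(\log n)^4/(1-\theta)^2$ |
| Standard log-normal | $(1/2,1/\sqrt2)$ | $-(8t^3)^{-1/2}$ | $8(\log n)^3$ |
| Gamma, shape $b\ne1$ | $(0,1)$ | $2(b-1)/t^3$ | $(\log n)^6/(2b-2)^2$ |

The logistic law satisfies (B$(0,-1)$). For $\tau=1$, condition (B$(\theta,\rho)$) holds with $\rho<0$ if $V(t)=c_1e^{\theta t}(1+c_2e^{\rho t}+o(e^{\rho t}))$, where $c_2(\theta+\rho)\ne0$ and the expansion can be differentiated three times. Student laws are of this form.

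### 2.3 Definition of the estimators

For $1\le k<n$ and a GPD $Q$ with survival function $\bar Q$, the probability plot of the excesses is

$$v(u)=\bar Q\big(X_{n-\lceil ku\rceil+1,n}-X_{n-k,n}\big),\qquad0<u<1.$$

Let $D_n(k,Q)$ be one of

$$\sqrt k\sup_u|v(u)-u|,\qquad\Big(k\int_0^1(v(u)-u)^2du\Big)^{1/2},\qquad\Big(2k\int_0^1\mathrm{kl}(u,v(u))\,du\Big)^{1/2},$$

where $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. These are the Kolmogorov–Smirnov statistic and the square roots of the Cramér–von Mises and Anderson–Darling statistics. Accordingly, $\|\cdot\|$ denotes the supremum norm, the $L^2(du)$ norm or the $L^2(du/(u(1-u)))$ norm on $(0,1)$.

Let $\hat Q_k$, with parameters $(\hat\sigma_k,\hat\xi_k)$, solve the likelihood equations for the $k$ excesses. If there are several solutions, one with the smallest statistic is kept. If there is no such solution, $k$ is rejected. The critical value is a bounded, continuous, positive function $c(\cdot)$ of the fitted shape. The lowest accepted threshold corresponds to

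$$\hat k=\max\{k<n:\ D_n(k,\hat Q_k)\le c(\hat\xi_k)\}.\tag{3}$$

Every order statistic is a candidate. Quantities that are undefined on an event of vanishing probability may be given any value there.

For a GPD $Q$ with parameters $(\sigma,\zeta)$, for $p<k/n$ and for $L>0$, put

$$I_n(k,Q,p,L)=\Big\{X_{n-k,n}+\sigma h_{\zeta'}\big(\log(k/(np))\big):\ |\zeta'-\zeta|\le L/\sqrt k\Big\}.$$

With $z$ the standard Gaussian quantile of order $1-\alpha/2$, the interval of nominal level $1-\alpha$ for $x_p$ is

$$\hat I_n(k,p)=I_n\big(k,\hat Q_k,p,z(1+\hat\xi_k)\big).$$

Only the shape is varied, because its uncertainty dominates when $\gamma\geq0$ and $k/(np)\to\infty$. By Lemma 3(iii) below, relative changes of order $k^{-1/2}$ in $\sigma$ and in $k/n$ then amount to a change of $o(1)$ in $L$.

## 3 Asymptotic properties

### 3.1 Main results

Let $g_a(y)=(e^{-ay},h_{-a}(y))^\top$ and $G_a(y)=\int_0^yg_a$. Define

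$$\Sigma=\int_0^\infty g_\gamma g_\gamma^\top e^{-y}dy,\qquad\psi(y)=\int_0^ye^{-\gamma(y-v)}\int_0^vh_\rho(w)\,dw\,dv.$$

A perturbation $M$ of the exponential quantile function affects the parameters and the probability plot through the linear maps

$$\mathcal L(M)=\Sigma^{-1}\int_0^\infty(g_\gamma-g_\gamma')(y)M(y)e^{-y}dy,\qquad\mathcal R(M)(u)=u\,\big(M-\mathcal L(M)^\top G_\gamma\big)(-\log u).$$

For a function $w$ on $[0,\infty)$, let $N_s[w](y)=s^{-1/2}(e^yw(se^{-y})-w(s))$. Given a standard Brownian motion $W$, put

$$M_s=N_s[W]+\kappa s^{1/2-\rho}\psi,\qquad\mathcal D(s)=\|\mathcal R(M_s)\|,\qquad\hat s=\sup\{s>0:\mathcal D(s)\le c(\gamma)\}.\tag{4}$$

Finally, let $T_k=-\log\bar F(X_{n-k,n})$.

**Theorem 1** *Suppose that (B$(\gamma,\rho)$) holds. Then $0<\hat s<\infty$ almost surely. The law of $\hat s$ is continuous and depends only on $(\gamma,\rho)$ and on the test. Moreover,*

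$$\left(\frac{\hat k}{m_n},\ \sqrt{\hat k}\,\Big(\frac{\hat\sigma_{\hat k}}{V'(T_{\hat k})}-1,\ \hat\xi_{\hat k}-\xi(T_{\hat k})\Big)^{\top}\right)\xrightarrow{d}\big(\hat s,\ \mathcal L(M_{\hat s})\big).$$

The second theorem refers to no particular selection rule or estimator. It treats all accepted fits at once. For a sequence $(p_n)$, write

$$\Lambda_n=\min\{\log(m_n/(np_n)),\ \log n\}.$$

**Theorem 2** *Fix $c,L>0$, and let $p_n>0$ satisfy $np_n=o(m_n)$. Let $\mathcal M_n(j)$ be the following event: for every $k\ge j$, every GPD $Q$ with $D_n(k,Q)\le c$ and every $p\in(0,p_n]$, the quantile $x_p$ lies strictly above $I_n(k,Q,p,L)$ if $\kappa=1$, and strictly below it if $\kappa=-1$.*

*(i) Under (B$(\gamma,0)$), $\mathbb P(\mathcal M_n(\delta m_n))\to1$ for every $\delta>0$. In particular,*

$$\mathbb P\big(x_p\in\hat I_n(\hat k,p)\text{ for some }p\le p_n\big)\to0.$$

*(ii) Under (C$(\nu)$), $\mathbb P(\mathcal M_n(k_n))\to1$ whenever $k_n\Lambda_n^2/m_n\to\infty$.*

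All these intervals miss on the same side. Combining the accepted thresholds within a bounded factor of $\hat k$ therefore does not help. Neither does multiplying the standard error of the shape by a constant.

The selected value $\hat k$ is nevertheless useful, since it measures the unknown scale $m_n$. In the next theorem $p_n=0$ is allowed, with the convention $\xi(\infty)=\gamma$.

**Theorem 3** *Suppose that (B$(\gamma,\rho)$) holds, and let $0\le p_n\le1/n$. Let $(\lambda_n)$ be a deterministic sequence such that*

$$\lambda_n\to\infty,\qquad m_n/\lambda_n^2\to\infty,\qquad\sqrt{m_n}\,\big|\xi(\log(1/p_n))-\xi(t_n)\big|=o(\lambda_n).\tag{5}$$

*Let $\hat\lambda_n$ be random with $\hat\lambda_n/\lambda_n\to1$ in probability, and put $\tilde k=\lceil\hat k/\hat\lambda_n^2\rceil$. Then, for any non-empty sets $\mathcal P_n\subset[p_n,1/n]\setminus\{0\}$,*

$$\mathbb P\big(x_p\in\hat I_n(\tilde k,p)\text{ for all }p\in\mathcal P_n\big)\to1-\alpha.\tag{6}$$

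*The same holds for the deterministic choice $\tilde k=\lceil m_n/\lambda_n^2\rceil$. Under (C$(\nu)$), the last condition in (5) holds if $\lambda_n/\Lambda_n\to\infty$. If $\rho<0$, it follows from the first condition.*

Under (C$(\nu)$), Theorems 2 and 3 show that $m_n/\Lambda_n^2$ is exactly the order at which accepted fits lose their coverage. Since $\Lambda_n\to\infty$, Proposition 2 shows that no test applied to the excesses can detect this loss when it occurs.

### 3.2 Application to Weibull and log-Weibull tail-distributions

When $\gamma=\rho=0$, the drift in (4) is explicit:

$$\mathcal R(\psi)(e^{-y})=e^{-y}(y^3/6-y^2+y).$$

Denote the corresponding variable $\hat s$ by $\hat s_0$. Its law depends on the test alone.

**Corollary 1** *Under the assumptions of Proposition 1, the following statements hold.*

*(i) $(1-\tau)^2\vartheta^2\,\hat k/(\log n)^{4-2\tau}\xrightarrow{d}\hat s_0$.*

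*(ii) With probability tending to one, $\hat I_n(\hat k,p)$ misses $x_p$ for every $p\le1/n$. The intervals are too low if $\tau=0$ and $\theta<1$, and too high otherwise.*

*(iii) $\sqrt{\hat k}\,\hat\xi_{\hat k}/\log n\xrightarrow{d}\operatorname{sign}(\vartheta)\sqrt{\hat s_0}/(1-\tau)$.*

*(iv) If $\tau=0$ and $\theta<1$, the fitted endpoint $\hat x^*=X_{n-\hat k,n}-\hat\sigma_{\hat k}/\hat\xi_{\hat k}$ satisfies $\hat x^*/X_{n,n}\to1/(1-\theta)$ in probability.*

For Gaussian data, the procedure thus returns an accepted fit whose shape is negative by a number of standard errors of order $\log n$. It reports a finite upper bound at about twice the sample maximum.

### 3.3 Application to Pareto-type tails, and a common rule

When $\rho<0$, the scale of detection is also the right scale for extrapolation.

**Corollary 2** *Under (B$(\gamma,\rho)$) with $\rho<0$, one has $\hat\xi_{\hat k}-\gamma=O_{\mathbb P}(m_n^{-1/2})$ and*

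$$\lim_{L\to\infty}\liminf_{n\to\infty}\mathbb P\big(x_p\in I_n(\hat k,\hat Q_{\hat k},p,L)\text{ for all }p\le1/n\big)=1.$$

The size of $\hat k$ separates the two situations, so one rule can serve both. Let $\omega_n\to\infty$ arbitrarily slowly, with $\omega_n=O(\log\log n)$, and put

$$\hat\lambda_n=\begin{cases}\omega_n\min\{\log(\hat k/(np_n)),\log n\}&\text{if }\log\hat k\le\sqrt{\log n},\\ \omega_n&\text{otherwise.}\end{cases}\tag{7}$$

**Corollary 3** *Suppose that $F$ satisfies either (C$(\nu)$) for some $\nu$, or (B$(\gamma,\rho)$) for some $\rho<0$. For any $0\le p_n\le1/n$, conclusion (6) holds with the choice (7). Moreover, $\tilde k$ is of exact order $m_n/(\omega_n\Lambda_n)^2$ in probability in the first case, and $m_n/\omega_n^2$ in the second.*

With $p_n=0$, this is a simultaneous band for all quantiles of order $p\le1/n$. It uses none of $\tau,\theta,\gamma,\rho,\nu$. Under (C$(\nu)$), Theorem 2(ii) shows that $\tilde k$ has the largest possible order among accepted fits, up to the factor $\omega_n^2$. (For $p_n=0$, apply that theorem with $n^{-2}$ in place of $p_n$.)

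## 4 Concluding remarks

A test of fit responds to the change in the local shape over a bounded range of $t$. Extrapolation is affected by the change accumulated up to $t=\log(1/p)$. The two are comparable when $\rho<0$, and they differ by the factor $\Lambda_n$ under (C$(\nu)$). The estimators of [18] look alike for all $\tau$, but the rule that tunes an extrapolation cannot be transferred unchanged from heavy tails to light ones.

The results are limits for a fixed $F$, and no uniformity in $F$ is claimed. The convergence may be slow. At $p=1/n$, the ratio of the two scales is only of order $(\log\log n)^2$, whereas it is of order $(\log n)^2$ for $p\le n^{-1-\varepsilon}$. We have not tabulated $\hat s_0$ or studied the choice of $\omega_n$ in finite samples. Limit laws for the rules of [3, 22, 25] are not derived here. Theorem 2 applies to their output whenever it passes the test and uses enough exceedances. Dependent data and the case $\gamma<0$ are not treated.

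## 5 Proofs

Condition (B$(\gamma,\rho)$) is assumed in all the lemmas, which are proved in the Appendix. The letter $C$ denotes constants that may vary from line to line.

### 5.1 Preliminary lemmas

Put $J_t(v)=\int_0^v(v-w)A(t+w)A(t)^{-1}dw$. For large $t$,

$$V'(t+v)/V'(t)=\exp\{\xi(t)v+A(t)J_t(v)\},\qquad0\le J_t(v)\le v^2.\tag{8}$$

The first lemma expresses the misfit on the exponential scale.

**Lemma 1** *For large $t$ and $0\le y\le y_t:=5\log(1/|A(t)|)$,*

$$V(t+y)-V(t)=V'(t)h_{\xi(t)}(z_t(y)),\qquad z_t(y)=y+A(t)\psi_t(y),$$

*where $0\le\psi_t(y)\le Cye^{y/100}$ and $\psi_t\to\psi$ locally uniformly.*

For a GPD $Q$ with parameters $(\sigma,\zeta)$, let $\beta_t(Q)=(\sigma/V'(t)-1,\ \zeta-\xi(t))^\top$. The hazard rate of $Q$ is $1/(\sigma+\zeta x)$. With $\beta=\beta_t(Q)$, a change of variable gives

$$-\log\bar Q\big(V'(t)h_{\xi(t)}(z)\big)=H_\beta(z):=\int_0^z\frac{dy}{1+\beta^\top g_{\xi(t)}(y)},\tag{9}$$

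as long as the denominator is positive. Define also

$$\varphi_{t,Q}(u)=\bar Q\big(V(t-\log u)-V(t)\big),\qquad\Delta(t,Q)=\int_0^1|\varphi_{t,Q}(u)-u|\,du.$$

**Lemma 2** *There are $t_0,c_0>0$ such that, for every GPD $Q$, $\Delta(t,Q)\ge c_0$ if $0<t\le t_0$, and $\Delta(t,Q)\ge c_0\min\{1,|A(t)|+|\beta_t(Q)|\}$ if $t\ge t_0$. One may also require that $|A(t')|\le2|A(t)|$ for $t'\ge t\ge t_0$.*

The shape that extrapolates exactly from $t$ to $t+d$ is the number $\bar\xi(t,d)$ defined by $V(t+d)-V(t)=V'(t)h_{\bar\xi(t,d)}(d)$.

**Lemma 3** *Let $t$ be large.*

*(i) $\bar\xi(t,d)$ lies between $\xi(t)$ and $\xi(t+d)$.*

*(ii) If $0<D\le d$ and $\xi(t)\ge-1/D$, then $\kappa(\bar\xi(t,d)-\xi(t))\ge\frac12|\xi(t+D/5)-\xi(t)|$.*

*(iii) Let $d,d'\ge D\ge1$ and $-1/(2D)\le a\le\gamma+1$. Suppose that $\sigma h_{a'}(d)=\sigma'h_a(d')$ and $\eta:=|\log(\sigma/\sigma')|+|d-d'|\le1/(5\gamma+10)$. Then $|a'-a|\le(5\gamma+10)\eta/(2D)$.*

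Let $\Gamma_i$ be the partial sums of independent standard exponential variables. We may assume that $X_{n-i+1,n}=V(\log(\Gamma_{n+1}/\Gamma_i))$, so that $T_k=\log(\Gamma_{n+1}/\Gamma_{k+1})$. By [21], we may also assume that $\Gamma_i-i-B(i)=O(\log i)$ almost surely, for a Brownian motion $B$. For each $m>0$, the process $W_m(s)=-B(ms)/\sqrt m$ is a standard Brownian motion.

**Lemma 4** *Fix $c>0$, and call $(k,Q)$ accepted if $D_n(k,Q)\le c$.*

*(i) Let $k_n\to\infty$. With probability tending to one, every accepted pair with $k\ge k_n$ has $T_k>t_0$. Uniformly over these pairs,*

$$|\beta_{T_k}(Q)|+|T_k-\log(n/k)|=O_{\mathbb P}(k_n^{-1/2}).$$

*(ii) $\lim_{S\to\infty}\limsup_n\mathbb P(\text{some accepted pair has }k\ge Sm_n)=0$.*

**Lemma 5** *Let $m\to\infty$, $m/n\to0$ and $\sqrt mA(\log(n/m))\to\kappa'\in\{0,\kappa\}$. Define $M_s$ and $\mathcal D(s)$ by (4), with $(W_m,\kappa')$ in place of $(W,\kappa)$. For $0<\delta<S<\infty$, uniformly over integers $k=ms$ with $s\in[\delta,S]$,*

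$$\sqrt k\,\beta_{T_k}(\hat Q_k)=\mathcal L(M_s)+o_{\mathbb P}(1),\qquad D_n(k,\hat Q_k)=\mathcal D(s)+o_{\mathbb P}(1).$$

**Lemma 6** *(i) For each $s$, $\mathcal L(N_s[W])$ has law $\mathcal N(0,\Sigma^{-1})$, and $(\Sigma^{-1})_{22}=(1+\gamma)^2$.*

*(ii) Almost surely, $\mathcal L(M_s)$ and $\mathcal D(s)$ are continuous in $s>0$, $\liminf_{s\to0}\mathcal D(s)=0$ and $\lim_{s\to\infty}\mathcal D(s)=\infty$.*

*(iii) For $c>0$ and $0<s_1\le s_2<\infty$, $\mathbb P(\min_{[s_1,s_2]}\mathcal D=c)=0$.*

### 5.2 Proofs of the main results

**Proof of Proposition 1** – With $q=\log V$, one has $\xi=q'+q''/q'$ and $A=q''+q'''/q'-(q''/q')^2$. Hence

$$\xi(t)=(\theta+o(1))t^{\tau-1}-\frac{1-\tau+o(1)}t,\qquad A(t)=-((1-\tau)\theta+o(1))t^{\tau-2}+\frac{1-\tau+o(1)}{t^2}.$$

Since $\vartheta\neq0$, the two equivalences follow, and they imply (C$(2-\tau)$). ∎

**Proof of Proposition 2** – Write an excess as $V(t+y)-V(t)$. Under $F_t$, the variable $y$ has density $e^{-y}$. Under $Q_t$, it has density $z_t'(y)e^{-z_t(y)}$ on $[0,y_t]$. Differentiating the identity of Lemma 1 and using (8), we find that the ratio of these densities is

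$$\exp\{A(t)J_t(y)-(1+\xi(t))A(t)\psi_t(y)\}.$$

The exponent is $O(|A(t)|e^{y/50})$, which is uniformly small on $[0,y_t]$. Both laws give mass $O(|A(t)|^5)$ to the remaining excesses. The squared Hellinger distance is therefore $O(A^2(t))$. It is subadditive over products, and its square root bounds the total variation distance. ∎

**Proof of Theorem 1** – Lemma 6(ii) gives $0<\hat s<\infty$ and $\mathcal D(\hat s)=c(\gamma)$. Lemma 6(iii) with $s_1=s_2$ then shows that $\hat s$ has no atom. Replacing $W$ by $-W$ shows that its law does not depend on $\kappa$.

Take $W=W_{m_n}$ and fix $0<r<S$. By Lemma 5, $\hat\xi_k\to\gamma$ uniformly for $rm_n\le k\le Sm_n$, and

$$\min_{rm_n\le k\le Sm_n}\big\{D_n(k,\hat Q_k)-c(\hat\xi_k)\big\}=\min_{[r,S]}\mathcal D-c(\gamma)+o_{\mathbb P}(1).$$

The main term on the right has a fixed law with no atom at zero. Now let $S\to\infty$, using Lemma 4(ii) with $c=\sup c(\cdot)$, and Lemma 6(ii). It follows that the events $\{\hat k\ge rm_n\}$ and $\{\hat s\ge r\}$ differ by an event of vanishing probability. This holds for every $r>0$, so

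$$\hat k/m_n=\hat s(W_{m_n})+o_{\mathbb P}(1).\tag{10}$$

The joint convergence follows from Lemma 5 and the continuity of $s\mapsto\mathcal L(M_s)$. ∎

**Proof of Theorem 2** – In (i), put $k_n=\delta m_n$. In both parts $k_n\to\infty$, and we may assume that $k_n\le m_n$. By Lemma 4(ii), it is enough to consider accepted pairs with $k_n\le k\le Sm_n$, for fixed $S$. All estimates below are uniform over these pairs and over $p\le p_n$.

Let $(\sigma,\zeta)$ be the parameters of $Q$. Put $d=\log(k/(np))$ and $d'=\log(1/p)-T_k$. By Lemma 4(i), $d-d'=O_{\mathbb P}(k_n^{-1/2})$. In (i), $d\to\infty$. In (ii), eventually

$$d\ge\log(m_n/(np_n))-2\log\Lambda_n\ge\Lambda_n/2\to\infty.$$

Define $\zeta^\dagger$ by

$$\sigma h_{\zeta^\dagger}(d)=x_p-X_{n-k,n}=V'(T_k)h_{\bar\xi(T_k,d')}(d').\tag{11}$$

Since $h_a(d)$ increases with $a$, we have to show that $\kappa(\zeta^\dagger-\zeta)>L/\sqrt k$. By Lemma 3(i), $\bar\xi(T_k,d')\to\gamma$. Lemma 4(i) and Lemma 3(iii) with $D=1$ then give

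$$\zeta^\dagger-\zeta=\bar\xi(T_k,d')-\xi(T_k)+O_{\mathbb P}(k_n^{-1/2}).\tag{12}$$

It thus suffices to prove that $\sqrt{k_n}\,\kappa(\bar\xi(T_k,d')-\xi(T_k))\to\infty$ in probability.

In (i), $T_k=t_n+O_{\mathbb P}(1)$ and $\rho=0$. For any fixed $D$, Lemma 3(ii) bounds this quantity from below by $\sqrt\delta\,D/10+o_{\mathbb P}(1)$. Since $D$ is arbitrary, the claim follows. The statement about $\hat k$ follows by letting $\delta\to0$, because $\hat s>0$ and $\hat\xi_{\hat k}\to\gamma$.

In (ii), $T_k\sim\log n$, and $\xi(t)\ge-C/t$ for large $t$. Lemma 3(ii) therefore applies with $D=c_1\Lambda_n$, for a small constant $c_1>0$. On $[T_k,T_k+D/5]$, the function $|A|$ is of exact order $(\log n)^{-\nu}$, that is, $m_n^{-1/2}$. The quantity is then at least a positive multiple of $\Lambda_n\sqrt{k_n/m_n}$, which tends to infinity. ∎

**Proof of Theorem 3** – Put $m'=m_n/\lambda_n^2$. Then $m'\to\infty$ and $\sqrt{m'}|A(\log(n/m'))|\le2/\lambda_n\to0$. By (10), $\tilde k/m'=\hat s(W_{m_n})+o_{\mathbb P}(1)$. Lemma 5 at the scale $m'$ gives

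$$\sqrt{\tilde k}\,\beta_{T_{\tilde k}}(\hat Q_{\tilde k})=\mathcal L\big(N_{\hat s(W_{m_n})}[W_{m'}]\big)+o_{\mathbb P}(1).$$

The processes $W_{m_n}$ and $W_{m'}$ are jointly Gaussian, and the covariance of $W_{m_n}(s)$ and $W_{m'}(s')$ lies in $[0,s'/\lambda_n]$. Their marginal laws are fixed, and bounded measurable functionals can be approximated in $L^1$ by continuous functions of finitely many coordinates. Hence $\hat s(W_{m_n})$ is asymptotically independent of the continuous process $s\mapsto\mathcal L(N_s[W_{m'}])$. By Lemma 6(i),

$$\sqrt{\tilde k}\,\beta_{T_{\tilde k}}(\hat Q_{\tilde k})\xrightarrow{d}\mathcal N(0,\Sigma^{-1}).\tag{13}$$

For the deterministic choice, (13) follows directly from Lemma 5.

Define $\zeta^\dagger$ by (11), with $k=\tilde k$ and $Q=\hat Q_{\tilde k}$. Uniformly over $p\in\mathcal P_n$, one has $d\ge\log\tilde k\to\infty$ and $\bar\xi(T_{\tilde k},d')\to\gamma\geq0$. By (13) and Lemma 4(i), the number $\eta$ of Lemma 3(iii) is $O_{\mathbb P}(\tilde k^{-1/2})$. Applying that lemma with $D$ arbitrarily large yields $\zeta^\dagger-\bar\xi(T_{\tilde k},d')=o_{\mathbb P}(\tilde k^{-1/2})$.

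With probability tending to one, $t_n\le T_{\tilde k}\le\log(1/p)\le\log(1/p_n)$. Since $\xi$ is ultimately monotone, Lemma 3(i) and (5) give

$$|\bar\xi(T_{\tilde k},d')-\xi(T_{\tilde k})|\le|\xi(\log(1/p_n))-\xi(t_n)|=o_{\mathbb P}(\tilde k^{-1/2}).$$

Thus $x_p\in\hat I_n(\tilde k,p)$ if and only if

$$\big|\sqrt{\tilde k}(\hat\xi_{\tilde k}-\xi(T_{\tilde k}))+o_{\mathbb P}(1)\big|\le z(1+\hat\xi_{\tilde k}),$$

with a remainder that is uniform in $p$. Now (6) follows from (13).

Finally, let $d_n=\log(m_n/(np_n))$. Then

$$\sqrt{m_n}\,|\xi(\log(1/p_n))-\xi(t_n)|=\int_0^{d_n}\frac{A(t_n+y)}{A(t_n)}dy.$$

Under (C$(\nu)$), the integrand is at most $C(1+y/t_n)^{-\nu}$, so the integral is $O(\Lambda_n)$. If $\rho<0$, Potter's bounds [6] show that the integrand is at most $Ce^{\rho y/2}$, so the integral is bounded. ∎

**Proof of Corollary 1** – Parts (i) and (ii) follow from Proposition 1 and Theorems 1 and 2. Next, $T_{\hat k}\sim\log n$ and $\hat\xi_{\hat k}=\xi(T_{\hat k})+O_{\mathbb P}(m_n^{-1/2})\sim\vartheta(\log n)^{\tau-1}$ in probability. This gives (iii). If $\tau=0$, then $\hat\sigma_{\hat k}\sim V'(T_{\hat k})\sim\theta X_{n-\hat k,n}/\log n$, so that $\hat x^*/X_{n-\hat k,n}\to1/(1-\theta)$. Since $V$ is regularly varying and $-\log\bar F(X_{n,n})\sim\log n$, one has $X_{n,n}/X_{n-\hat k,n}\to1$. This proves (iv). ∎

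**Proof of Corollary 2** – Potter's bounds give $|\gamma-\xi(t)|=O(|A(t)|)$, and the first claim follows from Theorem 1. The derivation of (12) does not use $\rho=0$. Apply it with $k_n=\delta m_n$ and $p_n=1/n$, and let $\delta\to0$. With Lemma 3(i), this shows that $\sup_{p\le1/n}\sqrt{\hat k}\,|\zeta^\dagger-\hat\xi_{\hat k}|=O_{\mathbb P}(1)$. ∎

**Proof of Corollary 3** – By Theorem 1, $\log\hat k=\log m_n+O_{\mathbb P}(1)$. Under (C$(\nu)$), the first line of (7) applies with probability tending to one, and we take $\lambda_n=\omega_n\Lambda_n$. Then $m_n/\lambda_n^2\to\infty$ because $\nu>1$. If $\rho<0$, the second line applies, and we take $\lambda_n=\omega_n$. In both cases $\hat\lambda_n/\lambda_n\to1$ in probability and (5) holds. ∎

## Appendix: Proof of auxiliary results

**Proof of Lemma 1** – Write $\xi=\xi(t)$ and $A=A(t)$. One has $h_\xi(z)=h_\xi(y)+e^{\xi y}h_\xi(z-y)$. By (8), the equation for $z=z_t(y)$ is therefore

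$$h_\xi(z-y)=\int_0^ye^{-\xi(y-v)}\big(e^{AJ_t(v)}-1\big)dv.$$

For large $t$, $\xi\ge-1/200$ and $|A|y_t^2$ is small. The right-hand side is then $O(|A|y^3e^{y/200})$, which is $o(1)$ uniformly on $[0,y_t]$. Since $h_\xi(x)\sim x$ as $x\to0$, uniformly for bounded $\xi$, the solution exists and

$$\psi_t(y)=(1+o(1))\int_0^ye^{-\xi(y-v)}J_t(v)\,dv.$$

Both claims follow, because $J_t(v)\to\int_0^vh_\rho$ locally uniformly. ∎

**Proof of Lemma 2** – The function $\varphi_{t,Q}$ is non-decreasing with values in $[0,1]$. Hence

$$\sup_u|\varphi_{t,Q}(u)-u|\le\sqrt{2\Delta(t,Q)}.\tag{14}$$

Suppose that the bound for large $t$ fails. Then there are sequences $t\to\infty$ and $Q$ such that $\Delta(t,Q)=o(\min\{1,|A(t)|+|\beta|\})$, where $\beta=\beta_t(Q)$. By (14) and Lemma 1, the GPD with parameters $(\sigma/V'(t),\zeta)$ converges weakly to the GPD with parameters $(1,\gamma)$. The parameters of a GPD are continuous functions of its median and upper quartile, so $\beta\to0$. By (9) and Lemma 1, uniformly for $y\in[0,1]$,

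$$-\log\varphi_{t,Q}(e^{-y})=y+A(t)\psi(y)-\beta^\top G_\gamma(y)+o(|A(t)|+|\beta|).$$

At zero, the two components of $G_\gamma$ and the function $\psi$ are equivalent to $y$, $y^2/2$ and $y^3/6$. They are thus linearly independent on $[0,1]$. Consequently $\Delta(t,Q)$ is at least a positive multiple of $|A(t)|+|\beta|$, a contradiction. Increase $t_0$ if necessary to obtain the last claim of the lemma.

Now let $t\le t_0$ and $w=e^{t-t_0}\ge e^{-t_0}$. Denote the left-hand side of (14) by $\eta$, and suppose that $\eta\le w/2$. The excess law $Q'$ of $Q$ over $V(t_0)-V(t)$ is a GPD, and $\varphi_{t_0,Q'}(u)=\varphi_{t,Q}(wu)/\varphi_{t,Q}(w)$. Hence

$$4\eta/w\ge\Delta(t_0,Q')\ge c_0\min\{1,|A(t_0)|\}.$$

So $\eta$ is bounded away from zero in all cases. The conclusion follows from (14) after reducing $c_0$. ∎

**Proof of Lemma 3** – Part (i) follows from the monotonicity of $\xi$ and the identity

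$$h_{\bar\xi(t,d)}(d)=\int_0^d\exp\Big(\int_0^v\xi(t+w)\,dw\Big)dv.$$

The derivative $\mu(a,d)=\partial_a\log h_a(d)$ is the mean of the density proportional to $e^{av}$ on $[0,d]$. It increases with $a$ and with $d$, and $\mu(-1/D,D)=D(e-2)/(e-1)$. Therefore

$$\mu(a,d)\ge2D/5\qquad\text{if }d\ge D\text{ and }a\ge-1/D.\tag{15}$$

For (ii), let $\delta=\xi(t+D/5)-\xi(t)$. If $\kappa=1$, then $\int_0^v(\xi(t+w)-\xi(t))dw\ge\delta(v-D/5)$ for all $v\ge0$. By (15),

$$h_{\bar\xi(t,d)}(d)\ge e^{-\delta D/5}h_{\xi(t)+\delta}(d)\ge h_{\xi(t)+\delta/2}(d).$$

If $\kappa=-1$, these inequalities are reversed, and (15) applies because $\xi(t)+\delta\ge\gamma\ge0$.

For (iii), note that $0\le\partial_d\log h_a(d)\le\max(a,0)+1/d\le\gamma+2$ when $d\geq1$. Hence

$$|\log h_{a'}(d)-\log h_a(d)|\le(\gamma+2)\eta\le1/5.$$

By (15), the increasing map $b\mapsto\log h_b(d)$ has slope at least $2D/5$ on $[a-1/(2D),\infty)$. Thus $a'$ belongs to this half-line, and the bound follows. ∎

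**Proof of Lemma 4** – Let $v_k^0(u)=\Gamma_{\lceil ku\rceil}/\Gamma_{k+1}$ and

$$\eta_n=\max_{k_n\le k<n}\Big\{\sup_u|v_k^0(u)-u|+|T_k-\log(n/k)|\Big\}.$$

Doob's inequality on the blocks $2^jk_n\le k<2^{j+1}k_n$ gives

$$\mathbb E\sup_{k\ge k_n}\max_{i\le k+1}(\Gamma_i-i)^2/k^2\le C/k_n.$$

Hence $\limsup_n\mathbb P(\sqrt{k_n}\,\eta_n>x)\le C/x^2$, with an absolute constant.

The probability plot is $v=\varphi_{T_k,Q}\circ v_k^0$. By monotonicity, $\int_0^1|v-\varphi_{T_k,Q}|\le2\eta_n$. Each of the three statistics is at least $\sqrt k\int_0^1|v(u)-u|du$; for the third one, use $\mathrm{kl}(u,v)\ge2(u-v)^2$. Every accepted pair with $k\ge k_n$ therefore satisfies

$$\Delta(T_k,Q)\le c/\sqrt{k_n}+2\eta_n.$$

Lemma 2 gives (i). For (ii), take $k_n=Sm_n$ with $S\ge2$. With probability tending to one, such a pair has $t_0<T_k\le t_n$, and so $|A(T_k)|\ge1/(2\sqrt{m_n})$. Its existence then implies $c_0\sqrt S/2\le c+2\sqrt{k_n}\,\eta_n$. The upper limit of the probability of this event is $O(1/S)$. ∎

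**Proof of Lemma 5** – All estimates are uniform in $s=k/m\in[\delta,S]$ and, unless otherwise stated, in $u\in(0,1)$. Put

$$y=-\log u,\qquad \pi(u)=(u(1-u))^{1/4},\qquad \mathbb B_s(u)=uN_s[W_m](y).$$

The Hölder continuity of Brownian paths gives $|\mathbb B_s(u)|\le O_{\mathbb P}(1)\pi(u)$.

*Step 1: the order statistics.* The strong approximation yields

$$\sqrt k\,(v_k^0(u)-u)=-\mathbb B_s(u)+O_{\mathbb P}(m^{-1/2}\log m).\tag{16}$$

Let $E=E(u)=-\log v_k^0(u)$. The ratios $\Gamma_i/i$ are almost surely bounded away from zero and infinity. Hence $E\le\min(y,\log k)+O_{\mathbb P}(1)$. Moreover, $\sqrt k|E-y|\le O_{\mathbb P}(1)u^{-3/4}$. For $u\ge1/k$, this follows from (16), since $v_k^0(u)/u$ is bounded above and below. For $u<1/k$, it follows from $|E-y|\le O_{\mathbb P}(1)+|\log(ku)|$.

Write $\xi_k=\xi(T_k)$, $g=g_{\xi_k}$ and $G=G_{\xi_k}$. We have $\xi_k\to\gamma$ and $\sqrt kA(T_k)=\kappa's^{1/2-\rho}+o_{\mathbb P}(1)$. With probability tending to one, $E\le y_{T_k}$ and $|g(x)|+|g'(x)|\le Ce^{x/100}$ for all $x\geq0$. By Lemma 1, the excesses are $V'(T_k)h_{\xi_k}(Z)$, where $Z=E+A(T_k)\psi_{T_k}(E)$. It follows that

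$$Z\le\min(y,\log k)+O_{\mathbb P}(1),\qquad\sqrt k|Z-y|\le O_{\mathbb P}(1)u^{-3/4},\qquad\sqrt k(Z-y)=M_s(y)+o_{\mathbb P}(1).\tag{17}$$

The last relation is uniform for $u$ bounded away from zero.

*Step 2: the likelihood.* By (9), the mean log-likelihood is, up to an additive constant,

$$\ell_k(\beta)=-\int_0^1\big\{\log(1+\beta^\top g(Z))+H_\beta(Z)\big\}du.$$

Its gradient at zero is $\int_0^1(G-g)(Z)\,du$, while $\int_0^1(G-g)(y)\,du=0$. Apply the mean value theorem and (17), with the dominating function $O_{\mathbb P}(1)u^{-0.76}$. This gives

$$\sqrt k\,\nabla\ell_k(0)=\Sigma\,\mathcal L(M_s)+o_{\mathbb P}(1).$$

On the ball $|\beta|\le m^{-1/4}$, the function $\beta^\top g$ is uniformly $o_{\mathbb P}(1)$ over the range of $Z$. By dominated convergence,

$$\nabla^2\ell_k(\beta)=\int_0^1\Big\{\frac{gg^\top}{(1+\beta^\top g)^2}(Z)-2\int_0^Z\frac{gg^\top}{(1+\beta^\top g)^3}\Big\}du=\Sigma-2\Sigma+o_{\mathbb P}(1).$$

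With probability tending to one, $\ell_k$ is therefore strictly concave on the ball and has exactly one critical point $\hat\beta$ there. It satisfies $\sqrt k\hat\beta=\mathcal L(M_s)+o_{\mathbb P}(1)$.

*Step 3: the probability plot at $\hat\beta$.* Let $e_k=A(T_k)\psi_{T_k}-\hat\beta^\top G$. Expanding (9) gives

$$H_{\hat\beta}(Z)=E+e_k(E)+O_{\mathbb P}(m^{-9/10})E=E(1+o_{\mathbb P}(1)).\tag{18}$$

Hence $v=v_k^0-v_k^0e_k(E)+O_{\mathbb P}(m^{-9/10})$. Put $\chi_s=\mathcal R(M_s)-\mathbb B_s$. The functions $\psi_{T_k}$ and $G$ converge locally uniformly and are bounded by $Cxe^{x/100}$. Also $xe^{-99x/100}=o(\pi(e^{-x}))$ as $x\to0$ and as $x\to\infty$. Therefore

$$\sqrt k\,v_k^0e_k(E)=\chi_s(v_k^0)+o_{\mathbb P}(1)\pi(v_k^0).$$

The derivative of $\chi_s$ is bounded by $O_{\mathbb P}(1)(1+y^3)$, so $\chi_s$ is Hölder of order $1/2$. By (16), $\pi(v_k^0(u))\le\pi(u)+O_{\mathbb P}(m^{-1/8})$. Altogether,

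$$\sqrt k\,(v(u)-u)=-\mathcal R(M_s)(u)+o_{\mathbb P}(1)\pi(u)+O_{\mathbb P}(m^{-1/8}),\tag{19}$$

and $|\mathcal R(M_s)|\le O_{\mathbb P}(1)\pi$. This proves the expansion of the first two statistics at $\hat\beta$.

For the third, put $\bar u=\min(u,1-u)$. Where $\bar u\ge m^{-3/5}$, (19) gives $|v-u|=o_{\mathbb P}(\bar u)$, and so

$$2\,\mathrm{kl}(u,v)=(1+o_{\mathbb P}(1))\frac{(v-u)^2}{u(1-u)}.$$

By (19), this region contributes $\mathcal D^2(s)+o_{\mathbb P}(1)$ to the squared statistic.

Elsewhere, $|v-u|=O_{\mathbb P}(m^{-3/5})$. A union bound shows that $\min_{k\le Sm}\log(\Gamma_{k+1}/\Gamma_k)\ge m^{-3}$ with probability tending to one. By (18), $\min(v,1-v)\ge m^{-4}$ with probability tending to one. Thus $\mathrm{kl}(u,v)=O_{\mathbb P}(m^{-3/5}\log m)$ on this second region, which contributes $O_{\mathbb P}(m^{-1/5}\log m)$.

*Step 4: identification.* The statistic at $\hat\beta$ is $O_{\mathbb P}(1)$. Apply Lemma 4(i) with $c$ large. Any solution of the likelihood equations whose statistic is no larger satisfies $\beta=O_{\mathbb P}(m^{-1/2})$. It then lies in the ball of Step 2 and equals $\hat\beta$. ∎

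**Proof of Lemma 6** – (i) The process $\mathbb B_s(u)=uN_s[W](-\log u)$ is a Brownian bridge. Put $f=G_\gamma-g_\gamma$. The centred Gaussian vector $\int_0^\infty f'(y)\mathbb B_s(e^{-y})dy$ has the same covariance matrix as $f(E)$, with $E$ standard exponential. Integration by parts shows that this matrix is $\Sigma$. The value of $(\Sigma^{-1})_{22}$ follows from

$$\Sigma=\frac1{(1+\gamma)(1+2\gamma)}\begin{pmatrix}1+\gamma&1\\1&2\end{pmatrix}.$$

(ii) Let $w(0)=0$, and let $[w]$ be the Hölder seminorm of order $1/4$ of $w$ on $[0,s_2]$. For $s\in[s_1,s_2]$, both $|uN_s[w](-\log u)|$ and $|\mathcal R(N_s[w])(u)|$ are at most $C[w]\pi(u)$. Continuity in $s$ follows by uniform continuity and dominated convergence. The seminorms $|w|_s=\|\mathcal R(N_s[w])\|$ also satisfy

$$\max_{s_1\le s\le s_2}|w|_s\le C[w].\tag{20}$$

Brownian scaling is ergodic, so the sequence $|W|_{2^{-j}}$ is stationary and ergodic. Small Hölder balls have positive Wiener measure. By (20), $\liminf_{s\to0}|W|_s=0$, and the drift in (4) vanishes as $s\to0$.

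The variables $\max_{2^j\le s\le2^{j+1}}|W|_s$ are identically distributed and integrable. Hence $|W|_s=O(\log s)$ almost surely as $s\to\infty$. The linear independence noted in the proof of Lemma 2 gives $\mathcal R(\psi)\neq0$, and so $\mathcal D(s)\to\infty$.

(iii) We first absorb the drift into the path. The formula for $\psi$ makes sense on $\mathbb R$, and $\psi'''+\gamma\psi''=e^{\rho y}$. Put $w_0(s)=s\psi(-\log s)$ and $w_0(0)=0$. The function

$$N_s[w_0](y)-s^{1/2-\rho}\psi(y)=s^{1/2}\{\psi(y-\log s)-\psi(-\log s)-s^{-\rho}\psi(y)\}$$

vanishes at $y=0$ and is annihilated by $\partial_y^3+\gamma\partial_y^2$. It is therefore a linear combination of the components of $G_\gamma$. Integration by parts gives $\mathcal L(\beta^\top G_\gamma)=\beta$, so $\mathcal R$ vanishes on such combinations. Hence $\mathcal D(s)=|W+\kappa w_0|_s$.

We now condition along lines, as in the stratification method of [11]. The path $W+\kappa w_0$ is Hölder of order $1/3$ on $[0,s_2]$. It can thus be approximated in $[\cdot]$ by non-zero polynomials $P$ with rational coefficients and $P(0)=0$. By (20), it suffices to show that, for each such $P$, the path almost surely avoids

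$$\mathcal E_P=\Big\{w:\ \min_{s_1\le s\le s_2}|w|_s=c,\quad\max_{s_1\le s\le s_2}|w-P|_s<c\Big\}.$$

If $w\in\mathcal E_P$ and $x>0$, then

$$\min_s|w+xP|_s\ge(1+x)c-x\max_s|w-P|_s>c.$$

So every line with direction $P$ meets $\mathcal E_P$ at most once. Put $Y=\int_0^{s_2}P'\,dW\big/\int_0^{s_2}P'^2$. On $[0,s_2]$, the process $W-YP$ is independent of the non-degenerate Gaussian variable $Y$. Conditioning on this process gives $\mathbb P(W+\kappa w_0\in\mathcal E_P)=0$. ∎
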